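# Communication Complexity of Event-Triggered Stochastic Gradient-Tracking for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine how many broadcasts event-triggered stochastic gradient-tracking needs, in the worst case, to make the time-averaged squared gradient at most $\varepsilon^2$. The network is any fixed strongly connected digraph of at least three agents, with doubly stochastic weights and positive self-weights. The costs are smooth, the noise has a bounded $q$-th moment ($q\ge2$), and the step size and thresholds are constant and common to the agents. With fixed weights, the answer is $\Theta(\varepsilon^{-4})$, the same as without triggering. If the weights may be scaled down, the answer for a tracker threshold $H\in[1,1/\varepsilon]$ is $\Theta(\varepsilon^{-4}H^{-q}+\varepsilon^{-3}H)$. Hence, raising the threshold eventually increases the communication. The optimum is $\Theta(\varepsilon^{-3-1/(q+1)})$, which is $\Theta(\varepsilon^{-10/3})$ under bounded variance. Nonincreasing thresholds improve these orders by at most a logarithmic factor. Adding one low-pass filter reduces the count to $O(\varepsilon^{-2})$.

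***key words:*** *event-triggered communication, gradient-tracking, communication complexity, nonconvex optimization*

## 1. Introduction

Event-triggered communication is meant to reduce the number of messages in multiagent optimization. An agent broadcasts a variable only after it has moved by a given threshold. George and Gurram [1], Singh et al. [2], Ghosh et al. [3], and Zhai et al. [4] established convergence of stochastic gradient descent under such rules. Ishikawa, Hayashi, and Takai [5] attached two triggers to stochastic gradient-tracking [6], one for the state and one for the tracker. These analyses treat the trigger error as a perturbation, and the savings due to the trigger are assessed by experiments. One experiment in [5] has an unexpected outcome: the smallest of three threshold settings produces the fewest messages.

This raises a question. At a prescribed accuracy, how does the number of messages depend on the thresholds, and how small can it be made?

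Several related results are known. He et al. [7] bounded the triggering rate of a linear distributed estimator from above. Gleizer and Mazo [8] and Rajan and Tallapragada [9] analyzed inter-event times of linear control loops. Meister et al. [10] showed that periodic sampling can outperform a level trigger in a consensus problem. For scheduled communication, Lu and De Sa [11] and Liu et al. [12] reached accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ rounds by using batches or local steps. This order is optimal for zero-respecting algorithms [11]. To our knowledge, matching bounds on the number of triggers have not been published for stochastic gradient-tracking.

We give such bounds for the algorithm of [5]. They result from three effects.

1. The tracker contains a raw gradient sample, so a low tracker threshold is crossed by noise.
2. A high tracker threshold leaves differences between the local costs uncorrected, so the states must be coupled strongly.
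3. The held states can sustain an oscillation whose frequency is proportional to the coupling, at any admissible level of the state threshold.

Under bounded variance, the best balance uses $\Theta(K^{5/6})$ messages in $K=\Theta(\varepsilon^{-4})$ iterations. Its tracker threshold grows with the horizon as $K^{1/12}$, whereas the convergence theorem of [5] requires square-summable thresholds. We also show that a filter removes the first effect. The triggers alone then attain the order of [11], [12], with no communication schedule and one sample per iteration.

Some of our tools are borrowed. Scaling the consensus term is standard in compressed gossip [2], [13]. Averaging the samples before communication is used in [12], and its momentum form in [14]. A convolution representation of the consensus error appears in [15].

Section 2 states the model. Section 3 proves the upper bounds, and Sect. 4 proves the lower bounds. Section 5 solves an example exactly, and Sect. 6 lists the remaining questions.

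## 2. Event-Triggered Stochastic Gradient-Tracking Method

The Euclidean and spectral norms are written $\|\cdot\|$. For a stack $z=(z^1,\dots,z^n)$ of vectors in $\mathbb R^p$, let $\bar z=\frac1n\sum_i z^i$ and $|z|^2=\frac1n\sum_i\|z^i\|^2$. Matrices of size $n$ act on the agent index. Let $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\Pi=I-J$.

The agents start at the origin and seek a critical point of $F=\frac1n\sum_i f_i$. We normalize the problem constants to one.

**Assumption 1:** Each $f_i:\mathbb R^p\to\mathbb R$ has a 1-Lipschitz gradient and $\|\nabla f_i(0)\|\le1$. Moreover, $F(0)-\inf F\le1$.

**Assumption 2:** We have $n\ge3$. The weight matrix $W=[w_{ij}]$ is doubly stochastic with a positive diagonal, and its digraph is strongly connected.

**Assumption 3:** At iteration $k$, agent $i$ observes $g_k^i=\nabla f_i(x_k^i)+\xi_k^i$. Given the past, the vectors $\xi_k^i$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_k^i\|^q\le1$, where $2\le q<\infty$.

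The case $q=2$ is the noise model of [5]. Let $L=I-W$. Assumption 2 gives $\lambda=\|W-J\|<1$.

---

**Algorithm 1** Event-Triggered Stochastic Gradient-Tracking with Gains

**Require:** $\alpha>0$; $\beta_u,\beta_v,\eta\in(0,1]$; thresholds $E_u(k),E_v(k)>0$. Set $x_0=0$, and set all variables with negative index to zero.

For $k=0,\dots,K-1$:

1. Set $\hat g_k=(1-\eta)\hat g_{k-1}+\eta g_k$ and $v_k=\hat g_k-\psi_{k-1}$.
2. If $\|v_k^i-\tilde v_{k-1}^i\|\ge E_v(k)$, agent $i$ broadcasts $\tilde v_k^i=v_k^i$. Otherwise, $\tilde v_k^i=\tilde v_{k-1}^i$.
3. Set $\psi_k=\psi_{k-1}+\beta_vL\tilde v_k$ and $u_k=x_k-\alpha(g_k-\psi_k)$.
4. If $\|u_k^i-\tilde u_{k-1}^i\|\ge E_u(k)$, agent $i$ broadcasts $\tilde u_k^i=u_k^i$. Otherwise, $\tilde u_k^i=\tilde u_{k-1}^i$.
5. Set $x_{k+1}=u_k-\beta_uL\tilde u_k$.

---

For $\eta=\beta_u=\beta_v=1$, this is the algorithm of [5] with tracker $y_{k+1}=g_k-\psi_k$. We initialize the held values at zero, which needs no communication. A common gain $\beta$ gives the same algorithm with weight matrix $I-\beta L$. Only the filter $\eta<1$ and unequal gains go outside [5].

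A *tuning* is a deterministic choice of $K$ and the parameters above. It may depend on $W$, $q$, and $\varepsilon$. It is *$\varepsilon$-accurate* if the criterion of [5] satisfies

$$R=\frac1{nK}\sum_{i=1}^n\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k^i)\|^2\le\varepsilon^2$$

for every dimension and every instance obeying Assumptions 1 and 3. Its *cost* $N$ is the supremum, over these instances, of the expected number of broadcasts.

Assumptions 1–3 are in force throughout. The positive constants $c$ and $C$ depend only on $W$ and $q$, as does the meaning of "small $\varepsilon$."

Let $e^u=u-\tilde u$ and $e^v=v-\tilde v$. Then $|e_k^u|\le E_u(k)$ and $|e_k^v|\le E_v(k)$. With $A=I-\beta_uL$, we have

$$x_{k+1}=Au_k+\beta_uLe_k^u,\qquad \bar x_{k+1}=\bar x_k-\alpha\bar g_k.\tag{1}$$

Also, $\|A^j\Pi\|\le(1-\beta_u(1-\lambda))^j$, and hence

$$\sum_{j\ge0}\|A^j\beta_uL\|\le C.\tag{2}$$

## 3. Convergence and Communication Analysis

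For $\varepsilon\le1$, $H\in[\varepsilon,1/\varepsilon]$, and a small $\kappa>0$, we use

$$\begin{gathered}\alpha=\kappa\varepsilon^2,\quad K=\lceil\kappa^{-2}\varepsilon^{-4}\rceil,\quad E_u\equiv\kappa\varepsilon,\quad E_v\equiv H,\\ \beta_u=\beta_v=\beta=\varepsilon H,\qquad \beta\le\eta\le1.\end{gathered}\tag{3}$$

For a random sequence, write $\|z\|_K^2=\frac1K\sum_{k<K}\mathbb E|z_k|^2$. Let $\nabla\mathbf f_k=(\nabla f_i(x_k^i))_i$, $\mathsf G=\|J\nabla\mathbf f\|_K$, and $\mathsf X=\|\Pi x\|_K$. These quantities are finite by induction on $k$.

We begin with the descent estimate of [5], [6].

**Lemma 1:** If $\alpha\le1/2$, then $R+\mathsf G^2\le4/(\alpha K)+2\alpha+4\mathsf X^2$.

*Proof:* Smoothness, (1), and $\|\overline{\nabla\mathbf f}_k-\nabla F(\bar x_k)\|\le|\Pi x_k|$ show that the conditional expectation of $F(\bar x_{k+1})$ is at most

$$F(\bar x_k)-\frac\alpha2\|\nabla F(\bar x_k)\|^2-\frac\alpha4\|\overline{\nabla\mathbf f}_k\|^2+\frac\alpha2|\Pi x_k|^2+\frac{\alpha^2}2.$$

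Sum over $k$ and use $\frac1n\sum_i\|\nabla F(x_k^i)\|^2\le2\|\nabla F(\bar x_k)\|^2+2|\Pi x_k|^2$. □

The following lemma shows that a large tracker threshold is harmless when the gain is proportional to it.

**Lemma 2:** For a sufficiently small $\kappa$ depending only on $W$, the tuning (3) gives $R\le\varepsilon^2$ and $\mathsf G,\mathsf X\le\varepsilon$.

*Proof:* The constants in this proof do not depend on $\kappa\le1/10$. Let $D$ be the unit delay and $\partial=I-D$. We use three facts about a convolution $\sum_{j\ge0}B_jD^j$.

- Its operator norm for $\|\cdot\|_K$ is at most $\sum_j\|B_j\|$.
- It maps $\xi$ to a sequence of norm at most $(\sum_j\|B_j\|^2)^{1/2}$, by orthogonality of martingale differences.
- It maps a unit impulse to a sequence of norm at most $(\sum_j\|B_j\|^2/K)^{1/2}$.

Define the commuting operators

$$\mathcal S=\sum_{j\ge0}A^j\Pi D^j,\qquad \mathcal C=\beta L\mathcal S,\qquad \mathcal M=\eta\sum_{j\ge0}(1-\eta)^jD^j.$$

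Their norms are at most $C/\beta$, $C$, and $1$, respectively. Moreover, $\|\mathcal S\xi\|_K\le C/\sqrt\beta$ and $\|\mathcal M\xi\|_K\le\sqrt\eta$. From $(I-AD)\mathcal S=\Pi$ and $I-\mathcal M=\frac{1-\eta}\eta\mathcal M\partial$, we obtain

$$\mathcal H:=\Pi-\mathcal{CM}=\Big(A\mathcal S+\frac{1-\eta}\eta\mathcal{CM}\Big)\partial,\qquad \mathcal H':=\Pi-D\mathcal C=\mathcal S\partial.\tag{4}$$

Since $\psi_k=A\psi_{k-1}+\beta L(\hat g_k-e_k^v)$, we have $\psi=\mathcal C(\mathcal Mg-e^v)$. Then (1) gives

$$\Pi x=D\big[-\alpha A\mathcal S(\mathcal Hg+\mathcal Ce^v)+\mathcal Ce^u\big].\tag{5}$$

Next, we isolate a slowly varying part of the gradients. Let $\hat x_0=0$ and $\hat x_{k+1}=(1-\alpha)\hat x_k+\alpha\bar x_k$. Then

$$\bar x_{k+1}-\hat x_{k+1}=(1-\alpha)(\bar x_k-\hat x_k)-\alpha\bar g_k,$$

so $\|\bar x-\hat x\|_K\le\mathsf G+\sqrt\alpha\le\mathsf G+\varepsilon$. Put $\varphi_k=(\nabla f_i(\hat x_k))_i$ and $\mathsf Q=\mathsf X+\mathsf G+\varepsilon$. Assumption 1 yields

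$$\|\nabla\mathbf f-\varphi\|_K\le\mathsf Q,\quad|\varphi_0|\le1,\quad|\partial\varphi_k|\le\alpha\|\bar x_{k-1}-\hat x_{k-1}\|\quad(k\ge1).\tag{6}$$

Both operators in (4) have norm at most $C$. Because $\eta\ge\beta$, the factors preceding $\partial$ have norm at most $C/\beta$, and their impulse responses have norm at most $C/\sqrt{\beta K}$. Applying the first bound to $\nabla\mathbf f-\varphi$ and the other two to $\partial\varphi$, we get

$$\|\mathcal H\nabla\mathbf f\|_K+\|\mathcal H'\nabla\mathbf f\|_K\le C\Big(\mathsf Q+\frac\alpha\beta\mathsf Q+\frac1{\sqrt{\beta K}}\Big)\le C\mathsf Q.\tag{7}$$

Now (5) and $\mathcal{SH}\xi=\mathcal{HS}\xi$ imply

$$\mathsf X\le C\Big(\frac\alpha\beta(\mathsf Q+H)+\frac\alpha{\sqrt\beta}+\kappa\varepsilon\Big)\le C\kappa\mathsf Q.$$

For small $\kappa$, this gives $\mathsf X\le(\mathsf G+\varepsilon)/10$. By Lemma 1, $R+0.92\,\mathsf G^2\le(6\kappa+0.08)\varepsilon^2$, which proves the claim. □

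We fix this $\kappa$. To count triggers, we split a signal into a drift, a fluctuation, and a martingale.

**Lemma 3:** Apply the trigger with constant threshold $E$ to an adapted signal $z=z'+z''+M$ in $\mathbb R^p$. Suppose that the three parts vanish at time $-1$ and that $M$ is a square-integrable martingale. Then the expected number of triggers is at most

$$\sum_{k<K}\Big(\frac4E\mathbb E\|\partial z_k'\|+2\,\mathbb P\big(\|z_k''\|\ge E/4\big)+\frac{16}{E^2}\mathbb E\|\partial M_k\|^2\Big).$$

*Proof:* Let $s<t$ be consecutive trigger times, starting from $s=-1$. One of $\|z_t'-z_s'\|$, $\|z_s''\|$, $\|z_t''\|$, and $\|M_t-M_s\|$ is at least $E/4$. The first three cases give the first two terms. The trigger times, truncated at $K-1$, are bounded stopping times. Hence, the expected sum of $\|M_t-M_s\|^2$ is at most $\sum_k\mathbb E\|\partial M_k\|^2$, which gives the last term. □

**Theorem 1:** The tuning (3) is $\varepsilon$-accurate and uses $O(\varepsilon^{-4})$ iterations. Its cost satisfies the following.

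(a) If $\eta=1$ and $1\le H\le1/\varepsilon$, then $N\le C\varepsilon^{-4}(H^{-q}+\varepsilon H)$.

(b) If $\eta=\varepsilon^2$ and $H=\varepsilon$, then $N\le C\varepsilon^{-2}$.

*Proof:* Accuracy follows from Lemma 2. In both cases, $\sqrt\eta\le H$ and $\mathsf Q\le3\varepsilon\le3H$. We have

$$\nabla\mathbf f-\psi=J\nabla\mathbf f+\mathcal H\nabla\mathbf f-\mathcal{CM}\xi+\mathcal Ce^v,\qquad \Pi v=\mathcal H'\mathcal Mg+D\mathcal Ce^v.$$

By (7), both sequences have norm at most $CH$. It follows that $\|\Pi u\|_K\le\mathsf X+\alpha(CH+1)\le C\varepsilon$. Therefore,

$$\|L\tilde u\|_K\le C\varepsilon,\qquad\|\partial\psi\|_K=\beta\|L\tilde v\|_K\le C\beta H.$$

The state signal satisfies $\partial u=-\beta DL\tilde u-\alpha(\nabla\mathbf f-\psi)-\alpha\xi$. Apply Lemma 3 to each agent with $z''=0$ and martingale increments $-\alpha\xi_k^i$. The expected number of state broadcasts is at most

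$$CK\Big(\frac{\beta\varepsilon+\alpha H}\varepsilon+\frac{\alpha^2}{\varepsilon^2}\Big)\le C\beta K.$$

For the tracker, (6) gives $\sum_{k<K}\mathbb E|\partial\varphi_k|\le1+2K\alpha\varepsilon$. In case (a), take $z'=\varphi-D\psi$, $z''=\nabla\mathbf f-\varphi+\xi$, and $M=0$. By Markov's inequality, the expected count is at most

$$C\,\frac{1+K\alpha\varepsilon+K\beta H}H+CK\Big(\frac{\varepsilon^2}{H^2}+\frac1{H^q}\Big)\le CK(\beta+H^{-q}).$$

In case (b), use $\partial\mathcal M=\eta(I-D\mathcal M)$ to write

$$\partial v=\mathcal M\partial\varphi+\eta(I-D\mathcal M)(\nabla\mathbf f-\varphi)-\eta D\mathcal M\xi-D\partial\psi+\eta\xi.$$

The expected norms of the first four terms sum over $k$ to at most $C(1+K\varepsilon^3)$. The last term is a martingale difference with variance at most $\varepsilon^4$. Lemma 3 with $E=\varepsilon$ bounds the count by $C(\varepsilon^{-1}+K\varepsilon^2)\le C\varepsilon^{-2}$. □

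## 4. Lower Bound Analysis

In this section, $\eta=1$ and $\varepsilon$ is small. We fix any $\varepsilon$-accurate tuning with nonincreasing thresholds. The two gains may differ. Define

$$T=\alpha K,\quad K_1=\lfloor K/4\rfloor,\quad K_2=\lfloor K/2\rfloor,\quad H=E_v(K_2),\quad\Lambda=\frac{E_u(K_1)}{E_u(K_2)}.$$

We repeatedly use the following observation. Up to time $K_2$, no tracker is broadcast and $\psi_k=0$ as long as every $\|g_k^i\|$ stays below $H$.

The first lemma collects the restrictions imposed by identical costs.

**Lemma 4:** The following statements hold.

(a) $\alpha\le2n\varepsilon^2$ and $T\ge\varepsilon^{-2}/8$. In particular, $K\ge c\varepsilon^{-4}$.

(b) $N\ge\frac K4\min\{1,H^{-q}\}$.

(c) If $E_u(K_2)\le\varepsilon^4$, then $N\ge c\varepsilon^{-4}$.

*Proof:* (a) Take $f_i(x)=\frac12(x-1)^2$ with independent random signs as noise. By (1),

$$\mathbb E(\bar x_k-1)^2=(1-\alpha)^{2k}+\frac{\alpha^2}n\sum_{j<k}(1-\alpha)^{2j}\ge\min\Big\{1,\frac\alpha{2n}\Big\}.$$

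Jensen's inequality gives the same lower bound for $R$, so $\alpha\le2n\varepsilon^2$.

Next, take $f_i(x)=\frac\mu2(x-\mu^{-1/2})^2$ without noise, where $\mu=\min\{1,1/(2T)\}$. The agents remain identical, and their gradient has modulus $\sqrt\mu(1-\alpha\mu)^k\ge\sqrt\mu/2$. Thus $\mu\le4\varepsilon^2$, which gives the bound on $T$.

(b) Let $f_i=0$ and $S=\max\{1,H\}$. Let the noise equal $S$ and $-S$ with probability $S^{-q}/2$ each, and zero otherwise. Given the past, $v_k^i-\tilde v_{k-1}^i$ is a constant plus $\xi_k^i$. For at least one of the two signs, its modulus is at least $S$. Hence, a trigger occurs with probability at least $S^{-q}/2$ at each $k\ge K_2$.

(c) In the second instance of (a), the state increases by at least $\alpha\sqrt\mu/2$ per iteration. After time $K_2$, it is therefore broadcast at least once in every $\lceil2\varepsilon^4/(\alpha\sqrt\mu)\rceil$ iterations. The claim follows from $K\ge c\varepsilon^{-4}$ and $T\sqrt\mu\ge1$. □

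We next show that a high tracker threshold forces a large state gain. The local costs in the proof separate gradually along the trajectory, so the tracker is never triggered up to time $K_2$.

**Lemma 5:** If $H>2$, then

$$E_u(K_1)\le C\varepsilon,\qquad\beta_u\ge\frac{c\,\alpha}\varepsilon\min\{H,1/\varepsilon\}.\tag{8}$$

*Proof:* Both instances below are noiseless. Let $s=(1,-1,0,\dots,0)$.

Put $\varrho=\min\{1,E_u(K_1)\}$ and $f_i(x)=\frac12(x-s_i\varrho)^2$, so that $\nabla F(x)=x$. Nothing is broadcast up to time $K_1$, and $x_k^i=(1-(1-\alpha)^k)s_i\varrho$. Thus $x_k^1\ge\varrho/2$ for $1/\alpha\le k\le K_1$. This gives $\varepsilon^2\ge c\varrho^2$ and proves the first inequality.

For the second, let $B=\sqrt T$ and $h=\min\{H/2,c_0/\varepsilon\}\ge1$, where $c_0$ is a small constant. Note that $h/B\le\sqrt8c_0$. Fix a smooth $\chi:\mathbb R\to[0,1/4]$ with $\chi(t)=0$ for $t\le1/4$ and $\chi(t)=1/4$ for $t\ge1/3$. On $\mathbb R^2$, define

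$$f_i(a,b)=U(a)+\frac{b^2}8+s_ih^2\chi(a/B)\sin(b/h),\qquad U'(a)=-\min\Big\{\frac1B,\frac{(B-a)_+}4\Big\}.$$

The second derivatives in $aa$, $ab$, and $bb$ are bounded almost everywhere by $1/4+Ch^2/B^2$, $Ch/B$, and $1/2$. The function $U$ decreases by at most one on $[0,\infty)$. Hence, Assumption 1 holds for small $c_0$.

Write $a_k,b_k\in\mathbb R^n$ for the two coordinates of the states. Since $F=U(a)+b^2/8$, accuracy implies

$$\sum_{k<K}|b_k|\le4K\varepsilon.\tag{9}$$

For $k\le K_1$, every agent is at $(Bk/K,0)$, so $Le_k^u=0$. At later times, $|e_k^u|\le C\varepsilon$. While $\psi=0$, (1) gives

$$b_{k+1}=(1-\alpha/4)Ab_k-\alpha A\big(s_ih\chi(a_k^i/B)\cos(b_k^i/h)\big)_i+\beta_uLe_k^{u,b},$$

where $e_k^{u,b}$ is the second coordinate of $e_k^u$. The matrix $A$ is nonexpansive in the maximum norm. Unrolling the recursion and using (2), we obtain $\|b_k\|_\infty\le h+C\varepsilon$. Consequently,

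$$\|g_k^i\|\le\frac1B+\frac{Ch^2}B+\frac{h+C\varepsilon}4+\frac h4\le h<H.$$

By induction, these bounds and $\psi_k=0$ hold for all $k\le K_2$.

While $a_k^i\le B-4/B$, the derivative of $f_i$ in $a$ differs from $-1/B$ by at most $Ch|b_k^i|/B$. Another induction with (1), (2), and (9) gives

$$\Big\|a_k-\frac{Bk}K\mathbf 1\Big\|_\infty\le Ch\varepsilon B+C\varepsilon\le\frac B{24}\qquad(k\le K_2).$$

Thus $\chi(a_k^i/B)=1/4$ for $3K/8\le k<K_2$. On this range, the second coordinate of $\tilde u_k$ has norm at most $|b_k|+\alpha h+C\varepsilon\le|b_k|+C\varepsilon$. Since $h|1-\cos(b/h)|\le|b|$, steps 3 and 5 of Algorithm 1 yield

$$\Big|b_{k+1}-b_k+\frac{\alpha h}4s\Big|\le\frac\alpha2|b_k|+C\beta_u(|b_k|+\varepsilon).$$

Summing the vectors on the left over this range and using (9), we get

$$cTh\le Ch+CT\varepsilon+C\beta_uK\varepsilon.$$

The first two terms on the right are negligible because $T\ge\varepsilon^{-2}/8$ and $h\ge1$. Hence, $\beta_u\ge c\alpha h/\varepsilon$. □

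It remains to convert a large gain into many messages. The difficulty is that a broadcast value could land near an equilibrium, after which the network would be silent for a long time. The next lemma excludes this, by using the fact that inter-event times are integers.

**Lemma 6:** Let $0<\omega<1$, $0<\theta\le1/20$, and $\delta=\omega\theta/6$. Let $0=t_0<t_1<\cdots$ have nonincreasing increments, with $t_1\le1-\omega$. Let $E(k)>0$ be nonincreasing on $[k_0,k^*]$, with $E(k_0)\le(1+\delta)E(k^*)$.

Consider vectors $z_k$ on this interval with trigger times $k_0<k_1<\cdots$. Here $k_{j+1}$ is the first $k>k_j$ with $\|z_k-z_{k_j}\|\ge E(k)$. Suppose that

$$z_{k_j+m}=(1-t_m)z_{k_j}$$

up to and including the next trigger, and that $\theta E(k_0)\le\|z_{k_0}\|\le E(k_0)/4$. Then, for all $k$ and $j$,

$$\|z_k\|\le E(k_0),\qquad\|z_{k_j}\|\ge\tfrac12\omega\theta E(k_j).$$

*Proof:* Write $E_j=E(k_j)$ and $r_j=\|z_{k_j}\|$. For each completed inter-event time $m_j=k_{j+1}-k_j$, put

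$$\tau_j=t_{m_j},\qquad\nu_j=t_{m_j}-t_{m_j-1}\le1-\omega,\qquad\sigma_j=1-1/\tau_j.$$

The trigger rule gives $\tau_jr_j\ge E_{j+1}$ and $(\tau_j-\nu_j)r_j<E_j$. If $\sigma_j>0$, then $r_{j+1}=(\tau_j-1)r_j$, and so

$$\sigma_jE_{j+1}\le r_{j+1}<E_j-(1-\nu_j)r_j\le E_0.\tag{10}$$

We prove $\sigma_j\ge\omega\theta/2$ by induction. First, $\tau_0\ge E_1/r_0\ge2$, so $\sigma_0\ge1/2$. Next, $1-\sigma_1\le r_1/E_2\le(1-\omega\theta)(1+\delta)$, so $\sigma_1\ge\omega\theta-\delta$.

Suppose that $\sigma_0,\dots,\sigma_{j+1}$ are positive, and let $\delta_j=E_{j+1}/E_{j+3}-1$. Applying (10) twice to $1-\sigma_{j+2}\le r_{j+2}/E_{j+3}$, we obtain

$$\sigma_{j+2}\ge(1-\nu_{j+1})\sigma_j-\delta_j.\tag{11}$$

We claim that

$$\sigma_{j+2}\ge\min\{\sigma_j,\omega/5\}-2\delta_j.\tag{12}$$

If $\sigma_j>1/5$, this follows from (11). Otherwise, $\tau_j\le5/4$, so $r_{j+1}\le E_0/4$ and $\tau_{j+1}\ge2$. Hence, $m_{j+1}>m_j$ and $\nu_{j+1}\le\nu_j$. Suppose that $d=\sigma_j-\sigma_{j+2}$ is positive. Then $m_{j+2}\le m_j-1$, and therefore

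$$d\ge\frac1{\tau_j-\nu_j}-\frac1{\tau_j}\ge\frac{\nu_j}{\tau_j^2}.$$

By (11), $d\le\nu_j\sigma_j+\delta_j\le\frac5{16}d+\delta_j$. This proves (12).

Over indices of one parity, the product of $1+\delta_j$ telescopes to at most $1+\delta$. The corresponding sum of $\delta_j$ is thus at most $\delta$. Iterating (12) gives $\sigma_{j+2}\ge\omega\theta-3\delta=\omega\theta/2$, which completes the induction.

Both conclusions at trigger times now follow from (10) and the assumption on $r_0$. At other times, $t_mr_j<E_0$ and $r_j\le E_0$ give $|1-t_m|r_j\le E_0$. □

We now construct a persistent oscillation on every network.

**Lemma 7:** If $H>2$, then $N\ge c\beta_uK/(1+\log\Lambda)$.

*Proof:* We use noiseless instances in $\mathbb R^2$.

*Case 1: Some agent $i$ has at least two out-neighbors.* For $j\ne i$, let $\gamma_j=w_{ji}/(1-w_{ii})$. These numbers sum to one, and $\gamma=\max_j\gamma_j<1$. Put

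$$\theta=(1-\gamma)/20,\quad\omega=w_{ii}/2,\quad\delta=\omega\theta/6,\quad\mu=\beta_u(1-w_{ii}).$$

By (8), $\alpha/\mu\le C\varepsilon$. By the pigeonhole principle, there is an interval $[k',k^*]\subset[K_1,K_2]$ with

$$k^*-k'+1\ge\frac{cK}{1+\log\Lambda},\qquad E_u(k')\le(1+\delta/2)E,\qquad E:=E_u(k^*).$$

Choose unit vectors $e,e'$ with $\|e-e'\|=3\theta$. Set $f_j(x)=\frac12\|x-\rho_j\|^2$, where $\rho_i=(1+\delta)Ee'$ and $\rho_j=(1+\delta)Ee$ for $j\ne i$. Assumption 1 holds because $E\le C\varepsilon$.

Until the first broadcast, $u_k^j=(1-(1-\alpha)^{k+1})\rho_j$. These vectors have equal norms, so all agents first broadcast at the same time $k_0$. Since $(1-\alpha)^{k'+1}\le e^{-T/4}$, we have $k_0\le k'$. The thresholds on $[k_0,k^*]$ lie in $[E,(1+\delta)E]$. All agents other than $i$ broadcast the same point $\pi$, and

$$\|u_{k_0}^j-\rho_j\|\le\theta E\ \ \text{for all }j,\qquad3\theta E\le\|u_{k_0}^i-\pi\|\le4\theta E.\tag{13}$$

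Consider the continuation in which only the state trigger of agent $i$ is active. We will check that no other trigger condition is met up to time $k^*$, so that this is the actual run. For $j\ne i$, it satisfies

$$\begin{aligned}u_{k+1}^i&=(1-\alpha)\big(u_k^i-\mu(\tilde u_k^i-\pi)\big)+\alpha\rho_i,\\u_{k+1}^j&=(1-\alpha)\big(u_k^j+\gamma_j\mu(\tilde u_k^i-\pi)\big)+\alpha\rho_j.\end{aligned}\tag{14}$$

Define

$$t_1=1-(1-\alpha)(1-\mu),\qquad t_m=t_1\sum_{l<m}(1-\alpha)^l,\qquad u^*=\pi+\frac\alpha{t_1}(\rho_i-\pi).$$

Then $\mu\le t_1\le1-\omega$, and $z_k=u_k^i-u^*$ follows the recursion of Lemma 6. Since $\alpha/t_1\le1/5$, (13) gives

$$\|u^*-\pi\|\le\theta E,\qquad\|u^*-\rho_i\|\le5\theta E,\qquad2\theta E\le\|z_{k_0}\|\le5\theta E.$$

Thus Lemma 6 applies, and $\|u_k^i-\rho_i\|\le(1+6\theta)E$.

By (14), the vector $(u_k^j-\rho_j)+\gamma_j(u_k^i-\rho_i)$ is multiplied by $1-\alpha$ at each step. Its initial norm is at most $2\theta E$. Hence,

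$$\|u_k^j-\pi\|\le3\theta E+\gamma(1+6\theta)E\le(\gamma+9\theta)E<E,$$

and no agent $j\ne i$ broadcasts its state again. Every gradient has norm $\|u_k^j-\rho_j\|/(1-\alpha)\le4E<H$, so no tracker is broadcast. The continuation is therefore the actual run.

Let $m=\lceil4/(\omega\theta\mu)\rceil\le C/\beta_u$. Then $\alpha m\le1/2$, so $t_m\ge\mu m/2\ge2/(\omega\theta)$. By Lemma 6, agent $i$ broadcasts at least once in every $m$ iterations of $[k_0,k^*]$. Including time $k_0$, this gives at least $(k^*-k'+1)/m$ broadcasts.

*Case 2: Every agent has one out-neighbor.* The graph is then a directed cycle. After relabeling, double stochasticity gives $(Lz)^j=w(z^j-z^{j-1})$ for some $w>0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta$ be a primitive $n$-th root of unity. Take $s_j=\zeta^j$ and $f_j(x)=-\langle s_j,x\rangle$. Then $F=0$, all gradients have norm one, and no tracker is broadcast up to time $K_2$.

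We have $\beta_uLs=\mu s$ with $\mu=\beta_uw(1-\zeta^{-1})$. Since $n\ge3$, $|\operatorname{Im}\mu|\ge c\beta_u$. The agents trigger simultaneously, and $u_k=(z_k+\alpha/\mu)s$ for a scalar $z_k$ satisfying $z_{k+1}=z_k-\mu\tilde z_k$. The initial values are $z_{-1}=\tilde z_{-1}=-\alpha/\mu$. The first trigger occurs by time $K_1$, because $T/4>E_u(K_1)$.

Suppose that a trigger at time $k$ replaces a value $z$ held for $m$ steps. The new value $z'=(1-m\mu)z$ satisfies

$$|\mu z'|\ge|\operatorname{Im}\mu|\cdot m|\mu z|\ge|\operatorname{Im}\mu|\,E_u(k).\tag{15}$$

The threshold is nonincreasing, so the next trigger follows within $\lceil1/|\operatorname{Im}\mu|\rceil$ steps. This gives at least $c\beta_uK$ broadcasts by time $K_2$. □

Combining the three effects gives the lower bound.

**Theorem 2:** Let $\eta=1$, let $\varepsilon$ be small, and put $\Gamma=\min\{1+\log\Lambda,\ \log(1/\varepsilon)\}$. Every $\varepsilon$-accurate tuning with nonincreasing thresholds satisfies

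$$N\ge\frac c\Gamma\,\varepsilon^{-4}\min\{1,\ H^{-q}+\varepsilon H\}.$$

If $\beta_u=1$, then $N\ge c\varepsilon^{-4}/\Gamma$.

*Proof:* If $H\le2$ or $E_u(K_2)\le\varepsilon^4$, Lemma 4 gives $N\ge c\varepsilon^{-4}$. Otherwise, (8) gives $\Lambda\le C\varepsilon^{-3}$, so Lemma 7 yields $N\ge c\beta_uK/\Gamma$. This proves the claim for $\beta_u=1$. In general, (8) and Lemma 4(a) give $\beta_uK\ge c\varepsilon^{-4}\min\{1,\varepsilon H\}$. Together with Lemma 4(b), this proves the first claim. □

For a constant state threshold, $\Gamma=1$. It is also bounded for thresholds proportional to $(k+k_0)^{-a}$ with fixed $a$, such as those in Table 1 of [5]. We arrive at the main result.

**Theorem 3:** Let $\eta=1$ and let $\varepsilon$ be small. Under Assumptions 1–3, the infimum of the cost over $\varepsilon$-accurate tunings with constant thresholds is

(a) $\Theta(\varepsilon^{-4}H^{-q}+\varepsilon^{-3}H)$ if the tracker threshold is prescribed as $H\in[1,1/\varepsilon]$;

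(b) $\Theta(\varepsilon^{-3-1/(q+1)})$ if all parameters are free;

(c) $\Theta(\varepsilon^{-4})$ if $\beta_u=\beta_v=1$.

Allowing nonincreasing thresholds lowers (b) and (c) by at most a factor $O(\log(1/\varepsilon))$.

*Proof:* The lower bounds follow from Theorem 2 and the inequality $H^{-q}+\varepsilon H\ge\varepsilon^{q/(q+1)}$. The upper bounds follow from Theorem 1(a), with $H=\varepsilon^{-1/(q+1)}$ for (b) and $H=1/\varepsilon$ for (c). □

## 5. Example

The oscillation can be computed exactly for three agents. Take Case 2 of Lemma 7 with $n=3$, $w=1/2$, $\eta=\beta_u=1$, and constant thresholds $E_u>0$ and $E_v>1$. We may take $\mu=(3+\sqrt{-3})/4$. At a trigger, put $r=|\mu z|/E_u$. The next inter-event time is $\lceil1/r\rceil$, and (15) gives $r\ge\sqrt3/4$. Table 1 lists all cases.

**Table 1** Event-to-event map on the directed triangle.

| Range of $r$ | Inter-event time | Next value of $r$ |
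|---|---|---|
| $[\sqrt3/4,\,1/2)$ | 3 | $\sqrt{13}\,r/2$ |
| $[1/2,\,1)$ | 2 | $r$ |
| $[1,\,\infty)$ | 1 | $r/2$ |

Every orbit enters $[1/2,1)$ and stays there. Thus, for every step size and every state threshold, each agent eventually broadcasts at exactly every second iteration. This happens although the gradients are constant and noiseless.

## 6. Conclusion

We determined the worst-case number of broadcasts of event-triggered stochastic gradient-tracking on every fixed network satisfying Assumption 2. With constant thresholds and bounded variance, it is of order $\varepsilon^{-4}$ for fixed weights and $\varepsilon^{-10/3}$ for optimally scaled weights. A filtered tracker needs only $O(\varepsilon^{-2})$ broadcasts. For the unfiltered algorithm under bounded variance, the optimal cost grows linearly in the tracker threshold between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$. This is a worst-case counterpart of the observation in [5], although it does not analyze that particular experiment.

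The lower bounds do not cover varying step sizes, agent-dependent thresholds, or thresholds that increase at some times. The dependence on the network, and the necessity of the logarithmic factor for rapidly decreasing thresholds, also remain open.
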